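\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\td}{\operatorname{td}}
\newcommand{\rank}{\operatorname{rank}}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\numberwithin{equation}{section}

\title{Almost sure uniqueness of the maximum likelihood estimator for multivariate $k$-monotone densities of transcendental order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that in every dimension $d\ge2$ the maximum likelihood estimator of a $k$-monotone density is almost surely unique if the order $k>1$ is transcendental. For a given dimension and sample size, at most finitely many real orders are exceptional. The method also applies to a class of location mixtures, which includes hyperbolic kernels and, for sample sizes $n\ge 6d+2$, Student kernels with transcendental degrees of freedom. For location mixtures the arithmetic condition cannot be dropped: with the Epanechnikov kernel and $d\ge3$, uniqueness can fail with probability tending to one.
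\end{abstract}

\section{Introduction}

For a real number $k>1$, call a density on $\R_+^d=(0,\infty)^d$ \emph{$k$-monotone} if it has the form
\begin{equation}\label{model}
f_G(x)=\int K(x,y)\,dG(y),\qquad K(x,y)=\prod_{l=1}^d\frac{k(y_l-x_l)_+^{k-1}}{y_l^{k}},
\end{equation}
for a probability measure $G$ on $\R_+^d$. For $d=1$ and integer $k$ this is the usual class. An MLE is a measure $G$ that maximizes $\prod_{i=1}^n f_G(X_i)$. All maximizers have the same fitted values $f_G(X_i)$ \cite{Lindsay}. The question is whether $G$ itself is determined.

On the line this is settled by counting zeroes. Lindsay and Roeder \cite{LR} treat strictly totally positive kernels, and Seregin \cite{Seregin} treats the kernel \eqref{model} for integer $k$. In several dimensions there is no such count. Pavlides and Wellner \cite{PW} obtain almost sure uniqueness for scale mixtures of uniform densities, which is the case $k=1$. For Gaussian location mixtures uniqueness fails at special samples \cite{SGS}, and Wang \cite{Wang2} recently proved that it holds almost surely. His proof uses the fact that the Gaussian score is affine in the parameter, which is false for \eqref{model}. We know of no earlier uniqueness result for \eqref{model} with $k>1$ and $d\ge2$.

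In the first two theorems $(X_1,\dots,X_n)$ may have any joint Lebesgue density, so the model need not be correct. Inequalities between vectors are coordinatewise.

\begin{Thm}\label{main}
Let $d\ge2$, $n\ge1$, and let $k>1$ be transcendental. With probability $1$ the model \eqref{model} has exactly one MLE. Its support consists of $m\le n$ points $Y_1,\dots,Y_m$, and there are distinct indices $i_1,\dots,i_m$ with $X_{i_j}<Y_j$.

For fixed $n$ and $d$, the same holds for every real $k>1$ outside a finite set of algebraic numbers. In particular it holds for all sufficiently large integers $k$.
\end{Thm}

The finite set may depend on $n$ and $d$. We do not decide whether a given integer, such as $k=2$, belongs to it for some $n$.

The same method works for location mixtures. A \emph{Nash function} is a real analytic function with a semialgebraic graph.

\begin{Thm}\label{loc}
Let $d\ge1$ and $K(x,y)=\varphi(x-y)$, where $\varphi$ is a continuous density on $\R^d$ vanishing at infinity. Suppose that $O=\{\varphi>0\}$ is semialgebraic and that $\varphi=\exp(g)\,b^{\beta}$ on $O$, where $g$ and $b>0$ are Nash functions and $\beta$ is transcendental. The choice $b=1$ is allowed. Assume one of the following:
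\begin{itemize}
\item[(a)] $O$ is convex, and the Hessian of $\log\varphi$ is negative definite on $O$;
\item[(b)] $O=\R^d$, $\varphi(x)=h(|x|^2)$ with $h$ analytic and $h'<0$ on $[0,\infty)$, and $n\ge6d+2$.
\end{itemize}
Then with probability $1$ the MLE is unique and has at most $n$ atoms.
\end{Thm}

Case (a) contains Wang's theorem for the standard Gaussian kernel. It also contains the hyperbolic kernels, proportional to $\exp(-\alpha\sqrt{1+|x|^2})$ with any $\alpha>0$, and the radial kernels $(1-|x|^2)_+^{k-1}$ with transcendental $k>1$. Case (b) contains the multivariate Student kernels with transcendental degrees of freedom.

One might expect that identifiability, rather than arithmetic, is the real reason for these results. The radial kernel of order $k=2$ shows otherwise. It is strictly log-concave on its support. Its mixtures are identifiable, since its Fourier transform is entire and hence nonzero on a dense set.

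\begin{Thm}\label{counter}
Let $d\ge3$ and $K(x,y)=\varphi(x-y)$ with $\varphi(x)\propto(1-|x|^2)_+$. There is a bounded density such that, for i.i.d.\ observations from it, with probability $1$ the MLE is not unique for all sufficiently large $n$. For observations from $\varphi$ itself, the MLE is not unique with positive probability for every sufficiently large $n$.
\end{Thm}

The idea behind the first two theorems is as follows. Nonuniqueness on an open set of samples gives a system of equations that is algebraic in the observations, the atoms and the values of the kernel. By a theorem of Ax \cite{Ax}, the system keeps its number of degrees of freedom when the transcendental factors of the kernel are held fixed. The atoms are then maximizers of weighted parametric likelihoods, and we show that these are too rigid to satisfy the system.

The first step, which takes a minimal linear dependence and differentiates with respect to the data, is adapted from \cite{Wang2}; see also \cite{Cox}. Ax's theorem was used in \cite{Wang1,AR} to show that Gaussian mixtures have finitely many modes. Our treatment of the exponent follows an idea of Bays, Kirby and Wilkie \cite{BKW}.

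\section{Proof of Theorem \ref{main}}

We use standard properties of sets and functions definable in the real exponential field, which is o-minimal \cite{Wilkie,vdD}. A definable subset of $\R$ is a finite union of points and intervals. A definable set with empty interior is null. Definable families have definable selections, and dimension obeys the usual rule for fibres. A definable function on an open set is analytic on a dense open subset \cite{vdDM}.

The fields below contain $\R$ and consist of quotients of real analytic functions on a ball. We write $\td$ for transcendence degree, taken over $\R$ unless another base is shown. Ax's theorem \cite[Theorem 3]{Ax} states that if analytic functions $u_1,\dots,u_r$ are linearly independent over $\Q$ modulo constants, then
\[
\td\,\R(u_1,\dots,u_r,\exp u_1,\dots,\exp u_r)\ge r+\rank(du_1,\dots,du_r).
\]
The first lemma is the counting tool that takes the place of Rolle's theorem.

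\begin{Lem}\label{ax}
Let $g_1,\dots,g_p$ and $b_1,\dots,b_q>0$ be analytic on a ball of dimension $D$, and let $\beta$ be transcendental. Let $F_0$ be the field generated by the functions $\exp g_s$ and $b_s^\beta$. Let $F$ be a finitely generated extension of $F_0$ that contains all $g_s$, all $b_s$, and a system of coordinates. Then $\td(F/F_0)\ge D$.
\end{Lem}

\begin{proof}
Put $u_s=\log b_s$. Working modulo constants, let $L$ be the $\Q$-span of the $u_s$, and let $N$ be the $\Q$-span of the $g_s$ and the $\beta u_s$. Clearly $\td F_0\le\dim N$.

Apply Ax's theorem to a basis of $N+L$ chosen from these generators. The basis and its exponentials lie in $F(u)$. Adjoining a coordinate that raises the rank of the differentials also raises the transcendence degree. Hence
\[
\td F(u)\ge\dim(N+L)+D .
\]

Renumber so that $\bar u=(u_1,\dots,u_t)$ is a basis of $L$. Let $\pi_1\cdot\bar u,\dots,\pi_r\cdot\bar u$ be a basis of $L\cap N$, with $\pi_s\in\Q^t$. There are $\kappa_s\in\Q^t$ such that $(\pi_s-\beta\kappa_s)\cdot\bar u$ is a linear combination of $1,g_1,\dots,g_p$, and so belongs to $F$. Some $r\times r$ minor of the matrix with rows $\pi_s-z\kappa_s$ is nonzero at $z=0$. This minor is a polynomial in $z$ with rational coefficients, so it is also nonzero at $z=\beta$. Therefore
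\[
\td(F(u)/F)\le t-r=\dim(N+L)-\dim N .
\]
It follows that $\td F\ge\dim N+D\ge\td F_0+D$.
\end{proof}

The second lemma turns statements about real solution sets into statements about fields.

\begin{Lem}\label{semi}
Let $Z$ be a semialgebraic set, and let $(w,x)$ be an analytic map from a ball into $Z$. If every fibre $\{x':(w',x')\in Z\}$ has empty interior, then the coordinates of $x$ are algebraically dependent over $\R(w)$. If every fibre is finite, then they are algebraic over $\R(w)$.
\end{Lem}

\begin{proof}
Write $Z$ as a finite union of sets defined by polynomial equations and strict inequalities. At each point of the ball, one of these finitely many equations $Q$ satisfies $Q(w,x)=0$ and $Q(w,\cdot)\not\equiv0$, since otherwise the fibre would contain a neighbourhood of $x$. The same $Q$ works on a set of positive measure, so $Q(w,x)$ vanishes identically. This is a nontrivial relation over $\R(w)$. For the second assertion, apply the first to each coordinate of $x$.
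\end{proof}

Next we recall Lindsay's geometry \cite{Lindsay}. Let $K$ be the kernel \eqref{model}, or a location kernel of the form in Theorem~\ref{loc}. For now the exponent may be any real number. The map $\Gamma(y)=(K(X_i,y))_{i=1}^n$ is continuous and tends to $0$ as $y$ leaves compact subsets of the parameter space. The convex hull of its image and $0$ is therefore compact, and $\sum_i\log z_i$ has a unique maximizer $\hat z>0$ on this hull. With $v_i=1/(n\hat z_i)$, optimality gives
\[
\psi(y)=\sum_{i=1}^n v_iK(X_i,y)\le1\quad\text{for all }y .
\]
A measure $G$ is an MLE exactly when $\int\Gamma\,dG=\hat z$, and it is then carried by $C=\{\psi=1\}$. By Carath\'eodory's theorem some MLE has at most $n$ atoms.

Call a sample \emph{exceptional} if the family $(\Gamma(y))_{y\in C}$ is linearly dependent. For any other sample, $C$ has at most $n$ points and the MLE is unique. We must show that the exceptional samples form a null set.

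\begin{Lem}\label{local}
Suppose that the exceptional samples do not form a null set. Then there are an open ball $U$ of samples, an integer $m\ge2$, and analytic functions $Y_1,\dots,Y_{m+n}$ and $a=(a_1,\dots,a_m)$ on $U$ with the following properties.
\begin{itemize}
\item[(i)] The vector $v$ is analytic, all $Y_j$ lie in $C$, and $\hat z$ lies in the convex hull of the $\Gamma(Y_j)$.
\item[(ii)] Each $P_{ij}=v_iK(X_i,Y_j)$ is either positive throughout $U$ or zero throughout $U$.
\item[(iii)] The points $Y_1,\dots,Y_m$ are distinct. The kernel of the matrix $P=(P_{ij})_{i\le n,\,j\le m}$ is spanned by $a$, and no $a_j$ vanishes.
\item[(iv)] With sums taken over the positive $P_{ij}$, we have $\sum_iP_{ij}=1$ and
\begin{align}
\sum_i P_{ij}\nabla_y\log K(X_i,Y_j)&=0\quad\text{for every }j,\label{S0}\\
\sum_{j\le m} a_jP_{ij}\nabla_x\log K(X_i,Y_j)&=0\quad\text{for every }i.\label{T0}
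\end{align}
\end{itemize}
\end{Lem}

\begin{proof}
For an exceptional sample choose $Y_1,\dots,Y_m\in C$ whose vectors $\Gamma(Y_j)$ are minimally dependent, so that $2\le m\le n+1$. Append the atoms of an MLE, repeated if necessary. The exceptional set is definable, so it has nonempty interior. The choices can be made definably, and on a suitable ball they satisfy (i)--(iii).

The function $y\mapsto\sum_{i:P_{ij}>0}v_iK(X_i,y)$ is at most $1$, equals $1$ at $Y_j$, and is analytic near $Y_j$. This gives \eqref{S0}. Differentiating $\sum_iP_{ij}=1$ on $U$ and using \eqref{S0}, we get
\[
\sum_iP_{ij}\bigl(dv_i/v_i+\nabla_x\log K(X_i,Y_j)\cdot dX_i\bigr)=0 .
\]
Multiply by $a_j$ and sum over $j\le m$. The terms in $dv_i$ cancel because $Pa=0$. The coordinates of the $X_i$ are independent variables, so \eqref{T0} follows.
\end{proof}

Call a matrix $P$ \emph{minimal} if it is nonnegative, its columns sum to $1$ and are not all equal, and its kernel is spanned by a vector $a$ with no zero entry. The next lemma shows that, for log-concave location kernels, \eqref{S0} and \eqref{T0} cannot hold on an open set when $P$ is held fixed.

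\begin{Lem}\label{frozen}
Let $\varphi$ be a continuous density on $\R^p$ such that $\{\varphi>0\}$ is convex and $\lambda=\log\varphi$ is analytic there, with negative definite Hessian. Fix a minimal $n\times m$ matrix $P$. Consider the set of $x\in(\R^p)^n$ for which there are $y_1,\dots,y_m$ with $\varphi(x_i-y_j)>0$ whenever $P_{ij}>0$, and
\begin{equation}\label{sys}
\sum_iP_{ij}\nabla\lambda(x_i-y_j)=0\ \ (j\le m),\qquad
\sum_ja_jP_{ij}\nabla\lambda(x_i-y_j)=0\ \ (i\le n).
\end{equation}
This set has empty interior.
\end{Lem}

\begin{proof}
Put $\Lambda_j(y)=\sum_iP_{ij}\lambda(x_i-y)$. The points $x$ for which every $\Lambda_j$ is finite somewhere form an open convex set containing $0$. For such $x$, the function $\Lambda_j$ is strictly concave and tends to $-\infty$ at infinity and at the boundary of its domain. It therefore has a unique critical point $y_j(x)$, which is analytic in $x$.

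Suppose that the functions $T_i(x)=\sum_ja_jP_{ij}\nabla\lambda(x_i-y_j(x))$ all vanish on an open set. Then they vanish identically. At $x=0$ every $-y_j$ equals the mode of $\varphi$, and $\partial y_j/\partial x_{i'}=P_{i'j}\,\mathrm{Id}$. If $H$ is the Hessian of $\lambda$ at the mode, then
\[
0=\frac{\partial T_i}{\partial x_{i'}}(0)=\sum_ja_jP_{ij}(\delta_{ii'}-P_{i'j})H=-\Bigl(\sum_jP_{i'j}\,a_jP_{ij}\Bigr)H .
\]
So for each $i$ the vector $(a_jP_{ij})_j$ lies in the kernel of $P$, and is a multiple of $a$. Hence $P_{ij}$ does not depend on $j$, contrary to minimality.
\end{proof}

We now take the kernel \eqref{model} with $d\ge2$ and $\beta=k-1$ transcendental, and suppose that Lemma~\ref{local} applies. Only the first $m$ atoms will be used. We discard the zero rows of $P$, hold the corresponding observations fixed, and write $n$ again for the number of rows. We shrink $U$ whenever needed, so that finitely many given analytic functions vanish either everywhere or nowhere, and finitely many given maps have constant rank.

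Put
\[
E_{ij}=\prod_{l=1}^d(1-X_{il}/Y_{jl})_+^{\beta},\qquad c_j=\prod_{l=1}^dY_{jl},
\]
and absorb the factor $k^d$ into $v$, so that $P_{ij}=v_iE_{ij}/c_j$. The kernel of $E$ is spanned by a vector $w$ proportional to $(a_j/c_j)_j$. Normalize it by $w_1=1$; its entries then lie in $F_0=\R(E)$. The equations of Lemma~\ref{local} become
\begin{align}
\sum_iv_iE_{ij}&=c_j,\label{C}\\
\sum_iP_{ij}\frac{Y_{jl}}{Y_{jl}-X_{il}}&=\frac k\beta,\label{S}\\
\sum_j\frac{w_jE_{ij}}{Y_{jl}-X_{il}}&=0.\label{T}
\end{align}
The left side of \eqref{S} is strictly decreasing in $Y_{jl}$, so column $j$ of $P$ and the sample determine $Y_j$. The $Y_j$ are distinct, so $P$ is minimal. With $F=F_0(X,Y,v)$, Lemma~\ref{ax} gives
\begin{equation}\label{lower}
\td(F/F_0)\ge nd .
\end{equation}

Different atoms may share some coordinates, and we have to keep track of this. For each $l$, divide the indices $j$ into classes $J$ according to the value of $Y_{jl}$, and let $m_l$ be the number of classes. Define the $n\times m_l$ matrix
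\[
R^{(l)}_{iJ}=\sum_{j\in J}w_jE_{ij},
\]
and let $I_l$ be the set of its zero rows. The kernel of $E$ is spanned by $w$, and no $w_j$ vanishes. So the kernel of $R^{(l)}$ consists of the constant vectors, and $\rank R^{(l)}=m_l-1$.

If $i\notin I_l$, then \eqref{T} says that $X_{il}$ is a root of a nonzero rational function with coefficients in $F_0(Y)$. Thus
\begin{equation}\label{alg}
X_{il}\text{ is algebraic over }F_0(Y)\text{ whenever }i\notin I_l .
\end{equation}
The last two lemmas of this section contradict each other.

\begin{Lem}\label{one}
Every $I_l$ is nonempty.
\end{Lem}

\begin{proof}
Fix $l$. In the variables $\log X_{il}$ and $\log Y_{jl}$, equations \eqref{S} and \eqref{T} are the system \eqref{sys} for the density
\[
\varphi(z)=ke^z(1-e^z)_+^\beta ,
\]
which satisfies the assumptions of Lemma~\ref{frozen}. In the original variables the system is semialgebraic. By Lemmas~\ref{frozen} and~\ref{semi}, the functions $X_{1l},\dots,X_{nl}$ are algebraically dependent over $\R(P)$. Also, by \eqref{S}, each $Y_{jl}$ is algebraic over $\R(P,X_{1l},\dots,X_{nl})$.

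Suppose now that one of the sets, say $I_d$, is empty. The field $F_0(v)$ has transcendence degree at most $n$ over $F_0$, and by \eqref{C} it contains $c$ and $P$. For each $l<d$, adjoining the $l$th coordinates of the observations and the atoms adds at most $n-1$. The resulting field contains $Y_{jd}=c_j/\prod_{l<d}Y_{jl}$, and by \eqref{alg} every $X_{id}$ is algebraic over it. Hence
\[
\td(F/F_0)\le n+(d-1)(n-1)<nd ,
\]
contrary to \eqref{lower}.
\end{proof}

\begin{Lem}\label{two}
Some $I_l$ is empty.
\end{Lem}

\begin{proof}
Suppose not. Put $I=\bigcap_lI_l$ and $s=|I|$. In addition to \eqref{alg} we use three observations.
\begin{itemize}
\item[(A)] By \eqref{C}, $\sum_iv_iR^{(l)}_{iJ}=\sum_{j\in J}w_jc_j$ for every class $J$. This is a linear system of rank $m_l-1$ in the $n-|I_l|$ unknowns $v_i$, $i\notin I_l$. So the $v_i$ with $i\notin I$ have transcendence degree at most
\[
\sum_l\bigl(n-|I_l|-m_l+1\bigr)
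\]
over $F_0(Y)$.
\item[(B)] No row of $E$ is zero. So by \eqref{C}, any one $v_i$ is a rational function of the others over $F_0(Y)$.
\item[(C)] In the same way, by \eqref{S}, for each $l$ any one $X_{il}$ is a rational function of the remaining $X_{i'l}$ over $F_0(Y,v)$.
\end{itemize}

\emph{The case $s\le1$.} The atoms have $\sum_lm_l$ coordinates, one for each class. From \eqref{C} and $Ew=0$ we get $\sum_jw_j\prod_lY_{jl}=0$. Distinct atoms give distinct monomials in the class coordinates, so this relation is nontrivial. Therefore $\td(F_0(Y)/F_0)\le\sum_lm_l-1$.

Adjoin $v$, using (A), and also (B) if $s=1$. Then adjoin $X$, using \eqref{alg} and applying (C) to one element of each $I_l$. We obtain
\[
\td(F/F_0)\le\Bigl(\sum_lm_l-1\Bigr)+\sum_l\bigl(n-|I_l|-m_l+1\bigr)+\sum_l\bigl(|I_l|-1\bigr)=nd-1 ,
\]
contrary to \eqref{lower}.

\emph{The case $s\ge2$.} We first show that, along a fibre of the map $Y=(Y_1,\dots,Y_m)$, the map $X_i$ has rank at most $d-2$ for each $i\in I$.

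Differentiate $Ew=0$ along a connected fibre. By \eqref{T} this gives $E\,dw=0$, and since $w_1=1$ it follows that $w$ is constant on the fibre. So
\[
q(x)=\sum_{j:E_{ij}>0}w_j\prod_l(1-x_l/Y_{jl})^\beta
\]
is a fixed analytic function on the set of $x\in\R^d$ that lie below all the $Y_j$ in the sum. It is not identically zero. Indeed, its Taylor coefficients at $0$ are nonzero multiples of $\sum_{j:E_{ij}>0}w_j\prod_lY_{jl}^{-\alpha_l}$, because $\beta$ is not an integer, and these sums cannot all vanish for distinct $Y_j$.

Since $i\in I_l$, the terms of $q(X_i)$ sum to zero within each class of coordinate $l$. Changing $x_l$ multiplies all terms of a class by the same factor. So $q$ vanishes on the line through $X_i$ parallel to the $l$th axis, and this holds for every $l$. If the rank of $X_i$ were at least $d-1$, its image would contain a piece of a hypersurface. That piece would be transversal to some axis, and $q$ would vanish on an open set. This proves the bound on the rank.

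Now fix $i_0\in I$. By that bound, the map
\[
\bigl(Y,\ (X_i,v_i)_{i\in I\setminus\{i_0\}}\bigr)
\]
has rank $\varrho\le\sum_lm_l+(d-1)(s-1)$. Restrict all functions to a small ball in one of its fibres, which has dimension $nd-\varrho$. On this ball $Y$ is constant, and so are $X_i$ and $v_i$ for $i\in I\setminus\{i_0\}$. The statements \eqref{alg} and (A)--(C) remain valid there. We apply (B) and (C) to the row $i_0$. Lemma~\ref{ax}, applied on this ball, then gives
\[
nd-\varrho\le\sum_l\bigl(n-|I_l|-m_l+1\bigr)+\sum_l\bigl(|I_l|-s\bigr)=nd-\sum_lm_l-d(s-1).
\]
Thus $\varrho\ge\sum_lm_l+d(s-1)$, which contradicts the upper bound on $\varrho$.
\end{proof}

We conclude that for transcendental $k$ the exceptional samples form a null set. For any other sample the MLE is unique, and the vectors $\Gamma(Y_j)$ at its $m$ atoms are linearly independent. Some $m\times m$ minor of $(K(X_i,Y_j))$ then has a nonzero term in its expansion. This term gives distinct indices with $X_{i_j}<Y_j$.

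Finally, fix $n$ and $d$. The set of $k>1$ for which the exceptional samples have nonempty interior is definable. It contains no transcendental number, hence no interval, so it is a finite set of algebraic numbers. Theorem~\ref{main} is proved.

\section{Proof of Theorem \ref{loc}}

Put $\lambda=\log\varphi$ and let $H$ be its Hessian. The derivatives of $\lambda$ are Nash functions. In case (b) the weighted likelihoods may have several maxima, so we need a substitute for Lemma~\ref{frozen}.

\begin{Lem}\label{heavy}
Assume (b). Let $P$ be a minimal matrix with positive entries. Suppose that, for $j\ne j'$, no value occurs more than $2d+1$ times among the ratios $P_{ij}/P_{ij'}$, $i\le n$. Consider the set of $x$ for which \eqref{sys} has a solution such that all the matrices $A_j=\sum_iP_{ij}H(x_i-y_j)$ are negative semidefinite. This set has empty interior.
\end{Lem}

\begin{proof}
Since $h'<0$, every critical point of $\Lambda_j(y)=\sum_iP_{ij}\lambda(x_i-y)$ lies in the convex hull of $x_1,\dots,x_n$. So the semialgebraic set $\Delta_j$ of those $x$ for which $\Lambda_j$ has a degenerate critical point is closed. We first show that two different sets $\Delta_j$ meet in codimension at least $2$. Write
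\[
N_j(x,y,\eta)=\bigl(P_{ij}H(x_i-y)\eta\bigr)_{i=1}^n\in\R^{nd}.
\]
Let $Z$ be the closure of the set of $x$ such that $N_j(x,y,\eta)=N_{j'}(x,y',\eta')$ for some $j\ne j'$, some unit vector $\eta$, and some $y,y',\eta'\in\R^d$.

Fix these $4d-1$ real parameters. The function $H(\cdot)\eta$ is not identically zero, because $H(0)$ is invertible. So the $i$th equation can hold identically in $x_i$ for at most one value of $P_{ij}/P_{ij'}$. At least $n-2d-1$ of the points $x_i$ are therefore confined to proper analytic subsets, and
\[
\dim Z\le(4d-1)+nd-(n-2d-1)\le nd-2 .
\]

On a smooth piece of $\Delta_j$, select smoothly a degenerate critical point $y$ and a unit null vector $\eta$ of the Hessian of $\Lambda_j$ at $y$. Differentiate $\sum_iP_{ij}\nabla\lambda(x_i-y)=0$ along the piece and take the inner product with $\eta$. This shows that $N_j(x,y,\eta)$ is normal to the piece. Outside $Z$ these normals are nonzero, and the normals for two different indices are linearly independent. Hence $\dim\Delta_j\le nd-1$, and the closed set
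\[
Z'=Z\cup\bigcup_{j\ne j'}(\Delta_j\cap\Delta_{j'})
\]
has dimension at most $nd-2$. Its complement is connected and dense.

Suppose that the set in the lemma has nonempty interior. Then on some open set disjoint from $Z'$ there are analytic solutions $y_j(x)$ of \eqref{sys} with all $A_j$ negative definite. Join this open set to a point close to $0$ by a polygonal path that avoids $Z'$. Continue the $y_j$ analytically along the path for as long as all $A_j$ stay negative definite. The equations \eqref{sys} persist. Differentiating them gives
\begin{equation}\label{hess}
\sum_ja_jB_j^{\top}A_j^{-1}B_j=\operatorname{diag}\Bigl(\sum_ja_jP_{ij}H(x_i-y_j)\Bigr)_{i=1}^n ,
\end{equation}
where $B_j=(P_{1j}H(x_1-y_j),\dots,P_{nj}H(x_n-y_j))$ is a $d\times nd$ matrix. The $y_j$ are bounded along the path, and so is the right side of \eqref{hess}.

Suppose that, as we approach a point $x^*$ of the path, some $A_j$ has an eigenvalue tending to $0$ along a subsequence. Then $x^*\in\Delta_j$. Consequently $x^*\notin\Delta_{j'}$ for $j'\ne j$, and the other terms on the left of \eqref{hess} stay bounded. If $\eta$ is the corresponding unit eigenvector, then $B_j^\top\eta=N_j(x,y_j,\eta)$ stays away from $0$, because $x^*\notin Z$. As $A_j$ is negative definite, $B_j^\top A_j^{-1}B_j$ is unbounded. This contradicts \eqref{hess}.

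So the $A_j$ stay uniformly negative definite, the $y_j$ have bounded derivatives, and the continuation reaches the end of the path. For $x$ near $0$, each $\Lambda_j$ has exactly one critical point, and it is analytic in $x$. Hence \eqref{sys} holds for these critical points on a neighbourhood of $0$. The computation at $x=0$ in Lemma~\ref{frozen} now shows that the columns of $P$ are equal, which is a contradiction.
\end{proof}

Suppose that the exceptional samples do not form a null set, and take $U$ from Lemma~\ref{local}. We now use all $m+n$ atoms.

In case (b) we shrink $U$ so that the $X_i$ affinely span $\R^d$ and $P$ satisfies the ratio condition of Lemma~\ref{heavy}. To see that this is possible, note that for $y\ne y'$ and $c>0$ the analytic function $\varphi(\cdot-y)-c\,\varphi(\cdot-y')$ is not identically zero. These functions form a definable family with $2d+1$ parameters. The samples that have $2d+2$ points in the zero set of one of them therefore form a definable set of dimension less than $nd$.

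In both cases $P$ is minimal. In case (b) this follows from the ratio condition. In case (a) it holds because \eqref{S0} determines $Y_j$ from column $j$.

Let $F_0$ be generated by the functions $\exp g(X_i-Y_j)$ and $b(X_i-Y_j)^\beta$, taken over the pairs with $P_{ij}>0$. Let $F$ be obtained by adjoining $X$, $Y$, $v$ and the corresponding values of $g$ and $b$. We claim that $F$ is algebraic over $F_0(X)$.

The vector $\hat z$ maximizes $\prod_i z_i$ over the convex hull of the $\Gamma(Y_j)$. So $v$ is a semialgebraic function of the numbers $K(X_i,Y_j)$, and by Lemma~\ref{semi} it is algebraic over $F_0$. Hence so are all the $P_{ij}$.

Next, $Y_j$ is an isolated critical point of $\Lambda_j(y)=\sum_iP_{ij}\lambda(X_i-y)$. In case (a) this follows from strict concavity. In case (b), Jensen's inequality gives
\[
\Lambda_j(y)-\Lambda_j(Y_j)\le\log\psi(y)\le0 .
\]
Equality forces $|X_i-y|=|X_i-Y_j|$ for all $i$, and hence $y=Y_j$. So $Y_j$ is the only global maximizer. The critical set of $\Lambda_j$ is semialgebraic, and $\Lambda_j$ is constant on each of its finitely many components. Thus $Y_j$ is isolated in this set, and the Hessian of $\Lambda_j$ at $Y_j$ is negative semidefinite.

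The isolated critical points form a semialgebraic family of finite sets. By Lemma~\ref{semi}, $Y_j$ is algebraic over the field generated by $X$ and the $P_{ij}$. Since $g$ and $b$ are semialgebraic, the claim follows.

By the claim and Lemma~\ref{ax}, the $nd$ coordinates of $X$ are algebraically independent over $F_0$, and hence over $\R(P)$. On the other hand, \eqref{S0} and \eqref{T0} are the system \eqref{sys}. By Lemma~\ref{semi}, together with Lemma~\ref{frozen} in case (a) and Lemma~\ref{heavy} in case (b), these coordinates are algebraically dependent over $\R(P)$. This contradiction proves Theorem~\ref{loc}.

\section{Proof of Theorem \ref{counter}}

We omit the normalizing constant of $\varphi$. Let $\rho^2=9/10$ and consider the six points $\pm\rho e_l$, $l=1,2,3$, where the $e_l$ are the standard basis vectors. The sum of the six translates of $\varphi$ centred at these points is the maximum, over subsets $S$ of the points, of $\sum_{z\in S}(1-|z-y|^2)$. Suppose that $S$ has $s\ge1$ points and meets $t$ axes in exactly one point. Then this quadratic has maximum
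\[
s(1-\rho^2)+t\rho^2/s .
\]
The value is $1.2$ for $s=t=3$ and at most $1.1$ otherwise. So the sum of the translates has exactly eight maximizers,
\[
y_\epsilon=\tfrac{\rho}{3}(\epsilon_1e_1+\epsilon_2e_2+\epsilon_3e_3),\qquad\epsilon\in\{-1,1\}^3 .
\]
The squared distance from $y_\epsilon$ to $\rho\epsilon_le_l$ is $0.6$, and to $-\rho\epsilon_le_l$ it is $1.8$.

Let $B$ be the union of six closed balls of a common small radius centred at the six points. Take the radius so small that $B\subset\{|x|<1\}$ and that the following holds. Each $y_\epsilon$ has a neighbourhood $U_\epsilon$ such that, for $y\in U_\epsilon$, the function $\varphi(\cdot-y)$ is positive on the three balls around the points $\rho\epsilon_le_l$ and zero on the other three. For a small enough radius and a suitable multiple $\nu$ of Lebesgue measure on $B$,
\[
\psi_*(y)=\int\varphi(x-y)\,d\nu(x)\le1 ,
\]
with equality exactly at the $y_\epsilon$.

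Choose distinct positive weights $p_\epsilon$ with sum $1$. Put $f_*=\sum_\epsilon p_\epsilon\varphi(\cdot-y_\epsilon)$ and $dQ=f_*\,d\nu$. Then $f_*>0$ on $B$, and $Q$ is a probability measure with a bounded density. We sample from $Q$. Almost surely the observations lie in $B$ and the empirical measures $Q_n$ converge weakly to $Q$. Fix such an outcome, and let $\hat G_n$ be any MLE, with density $\hat f_n$.

We first identify the limit points of $\hat G_n$. These measures are carried by a fixed compact set. Let $G$ be a weak limit along a subsequence, so that $\hat f_n\to f_G$ uniformly along it. Optimality gives $\int f_*/\hat f_n\,dQ_n\le1$. Passing to the limit with $f_G+\delta$ in the denominator, and then letting $\delta\downarrow0$, we get $\int f_*^2/f_G\,d\nu\le1$. Hence
\[
\int\frac{(f_*-f_G)^2}{f_G}\,d\nu\le1-2+\int\psi_*\,dG\le0 .
\]
So $f_G=f_*$ on $B$, and $G$ is carried by the $y_\epsilon$.

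Put $\sigma(\epsilon)=\epsilon_1\epsilon_2\epsilon_3$. On each ball of $B$ the four nonzero functions $\varphi(\cdot-y_\epsilon)$ are quadratics centred at the vertices of a square. Their only linear relation is the alternating sum. The weights of $G$ are therefore $p_\epsilon+\tau\sigma(\epsilon)$ for some real $\tau$. The $p_\epsilon$ are distinct and positive, so at least seven of these weights are positive.

It follows that $\hat f_n\to f_*$ uniformly on $B$. The measures $d\nu_n=dQ_n/\hat f_n$ thus converge weakly to $\nu$, and $\psi_n(y)=\int\varphi(x-y)\,d\nu_n(x)$ converges uniformly to $\psi_*$. For large $n$, the measure $\hat G_n$ is therefore carried by the union of the $U_\epsilon$, and it gives positive mass to at least seven of them.

Let $V_\epsilon$, $M_\epsilon$ and $S_\epsilon$ be the $\nu_n$-integrals of $1$, $x$ and $|x|^2$ over the three balls around the points $\rho\epsilon_le_l$. All three are affine functions of $\epsilon$. On $U_\epsilon$ we have
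\[
\psi_n(y)=V_\epsilon-S_\epsilon+2M_\epsilon\cdot y-V_\epsilon|y|^2 .
\]
The only maximizer of this quadratic is $Y_\epsilon=M_\epsilon/V_\epsilon$, which lies in $U_\epsilon$ for large $n$. The quantity
\[
D(\epsilon)=V_\epsilon\bigl(\psi_n(Y_\epsilon)-1\bigr)=V_\epsilon(V_\epsilon-S_\epsilon-1)+|M_\epsilon|^2
\]
is a polynomial of degree at most $2$ in $\epsilon$, so $\sum_\epsilon\sigma(\epsilon)D(\epsilon)=0$. It vanishes at the seven or more vertices that carry mass, and hence at all eight.

Using $D(\epsilon)=0$, we find that
\[
V_\epsilon\bigl(1-|x-Y_\epsilon|^2\bigr)=V_\epsilon(1-|x|^2)+2M_\epsilon\cdot x+V_\epsilon-S_\epsilon-1
\]
is affine in $\epsilon$. Its alternating sum over any face of the cube is zero. So the signed measure $\mu=\sum_\epsilon\sigma(\epsilon)V_\epsilon\delta_{Y_\epsilon}$ satisfies $\int\varphi(x-y)\,d\mu(y)=0$ for all $x\in B$, and its total mass is zero. At most one $Y_\epsilon$ has zero weight under $\hat G_n$. Hence $\hat G_n+\tau\mu$ is a probability measure for small $\tau\ne0$ of a suitable sign. It has the same likelihood as $\hat G_n$, so the MLE is not unique.

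In particular, for all large $n$ the samples with more than one MLE form a set of positive Lebesgue measure in $B^n$. Since $\varphi>0$ on $B$, this set also has positive probability under sampling from $\varphi$. This proves Theorem~\ref{counter}.

\end{document}
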